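# INSTANCE-OPTIMAL RECOVERY OF KV-RETENTION OUTPUTS FROM SAVED ATTENTION CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many attention outputs must be saved to recover every group-retention output of an arbitrary Key–Value cache? For $g$ groups of Value width $d_v$, the known count $g+1+\lceil g/d_v\rceil$ holds only outside an exceptional set of caches. We remove that set. Every cache whose group means have affine dimension $r\ge2$ requires $g+1+\lceil g/r\rceil$ records. A zero-error randomized protocol meets this bound on every cache, up to an expected $O(\log g)$ additional calls, without knowing $r$. A second protocol meets it exactly with high probability when $g\gg d_v^3$. Deterministic protocols need exactly $2g+2-r$ records in the worst case for $r<g$. A fixed family that serves all caches needs $3g-O(\log g)$ records at every width, and $3g$ soft masks suffice. We also characterize the fixed mask families that are uniformly stable under record errors.

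## 1 INTRODUCTION

A decoder that releases part of its Key–Value (KV) cache can no longer test what would happen if other rows had been kept. Saved attention outputs can stand in for the missing rows. Anonymous (2026, Theorem 1) shows that, at one query, $g+1+\lceil g/d_v\rceil$ outputs determine the output of every union of $g$ row groups. The guarantee excludes caches on which certain matrices lose rank.

Repeated content can cause this loss. Take a background of unit mass and zero mean, and two identical groups of mass $1$ and mean $2v$, with $v\ne0$. Replace their masses and means by $(1/2,3v)$ and $(3/2,5v/3)$. Both singleton outputs remain $v$, and every mask that keeps both groups or neither is unchanged. Yet keeping the first group with a third group $(1,0)$ gives $2v/3$ before the replacement and $3v/5$ after it. The earlier construction observes its last appended block only through singletons and the intact mask. Such a pair in that block defeats it, however varied the other Values are.

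We therefore ask: *what is the minimum number of records for each individual cache, and can it be attained without knowing the cache?* The answer depends on the affine dimension $r$ of the group means. Replacing $d_v$ by $r$ in the earlier formula gives a lower bound for every cache with $r\ge2$. Randomized protocols attain it up to $O(\log g)$ calls in all regimes, and exactly, with high probability, when groups are numerous. Deterministic protocols can need nearly twice as many records, and fixed families nearly three times as many.

## 2 RELATED WORK

Runtime certificates bound the attention error of a quantized cache (Calver, 2026; Wei et al., 2026). Anonymous (2026) audits retention after the original rows are gone and is the closest work. We adopt its fixed-query model and strengthen its observation-count theorem. Our lower bound is a pointwise version of its dimension count, and Lemma 2 generalizes its block equation. We do not address its separate certificate for later queries.

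Other query models recover different objects. Bhattamishra et al. (2026) learn attention parameters from chosen input sequences, whereas our protocols only select rows. Chierichetti et al. (2026) learn multinomial logit weights from sampled choices. They prove a quadratic non-adaptive lower bound, which Proposition 5 parallels for saved outputs.

Mathematically, a record is a point correspondence for an unknown projective map. Our linear system is the direct linear transformation of camera resectioning (Hartley & Zisserman, 2004). Its degenerate configurations have also been studied in higher dimensions (Bertolini & Turrini, 2024). Theorem 1(d) is the usual generic count for that problem. The new difficulty is that masks are vertices of a cube and the map is arbitrary. We handle it with the subspace bound of Odlyzko (1988) and matroid partition (Edmonds & Fulkerson, 1965). Topological lower bounds on measurement counts come from tomography and phase retrieval (Heinosaari et al., 2013; Wang & Xu, 2019). Our $3g$ construction ends with the complement argument of Balan et al. (2006).

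## 3 BACKGROUND AND THE RECOVERY TASK

Fix a query, a protected background $G_0$ and removable groups $G_1,\dots,G_g$. Throughout, $g\ge5$ and $d_v\ge1$. Group $i$ has exponential attention mass $p_i>0$ and weighted Value mean $\mu_i\in\mathbb R^{d_v}$. A *source* is any such collection. A call with a nonempty mask $S\subseteq[g]$ returns the exact record

$$y_S=\frac{p_0\mu_0+\sum_{i\in S}p_i\mu_i}{p_0+\sum_{i\in S}p_i}.\tag{1}$$

Records *determine* $y_S$ if all sources consistent with them agree on $y_S$. A *protocol* chooses calls, possibly adaptively and randomly, and stops only when every output is determined. Thus it never errs, and its randomness affects only its cost.

A supplied background mean is the record $y_\varnothing$. We include it in all record counts, so the number of calls in that case is one less than stated. Where indicated, we also allow *gates*, or soft masks, which multiply each $p_i$, $i\ge1$, by a chosen $w_i\in[0,1]$.

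Identify the source with the linear map

$$x:\mathbb R^{g+1}\to\mathbb R^{1+d_v},\qquad xe_i=p_i(1,\mu_i).$$

Its rank is $r+1$, where $r$ is the affine dimension of $\mu_0,\dots,\mu_g$. Put $a_S=e_0+\mathbf 1_S$. Write $a_{\rm all}$ for the intact mask and $a_{-D}=a_{\rm all}-\mathbf 1_D$ for the mask that deletes $D$. A record reveals the line $\mathbb R\,xa_S=\mathbb R(1,y_S)$, but not the scale on that line. A recorded family $F$ therefore defines the computable linear space

$$\mathcal N_F=\{\delta:\mathbb R^{g+1}\to\mathbb R^{1+d_v}\text{ linear}:\ \delta a\in\mathbb R\,xa\ \text{ for all }a\in F\}.\tag{2}$$

Let $\mathcal N_{\rm all}$ be this space when every mask is recorded, and let $\kappa$ be its dimension. Appendix A shows that $\kappa=1$ for $r\ge2$, that $\kappa\in\{1,2\}$ for $r=1$, and that $\kappa=g+1$ for $r=0$. Below, $c$ and $C$ denote positive absolute constants.

## 4 EXACT RECOVERY AT EVERY SOURCE

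Define

$$N_*(x)=\begin{cases}g+1+\lceil g/r\rceil,&r\ge2,\\ 2g+2-\kappa,&r\le1.\end{cases}\tag{3}$$

**Theorem 1 (Instance-optimal observation count).** *The following hold for every source $x$. Neither protocol is told $r$.*

*(a) Any masks or gates whose records determine all outputs of $x$ number at least $N_*(x)$.*

*(b) One randomized mask protocol uses at most $N_*(x)+C\log g$ records in expectation.*

*(c) Another uses exactly $N_*(x)$ records with probability at least $1-C\sqrt{d_v^3/g}$.*

*(d) If $r\ge2$, independent uniform gates determine all outputs after $N_*(x)$ records, almost surely.*

*The protocols in (b) and (c) never use more than $2g+1$ records. When $r\le1$, they always use exactly $N_*(x)$.*

A generic source has $r=\min\{g,d_v\}$ and $\kappa=1$. Then (3) is the count of Anonymous (2026). Theorem 1 also covers repeated groups, low-dimensional Values and arbitrary mass ratios. All probabilities refer to the random choice of calls.

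*Proof of the lower bound.* If $\delta\in\mathcal N_F$ and $\varepsilon$ is small, then $x+\varepsilon\delta$ has positive masses and the same records as $x$. Hence records that determine all outputs satisfy $\mathcal N_F\subseteq\mathcal N_{\rm all}$. The maps with image inside $\operatorname{im}x$ form a space of dimension $(r+1)(g+1)$. Each record imposes $r$ linear equations on this space. Therefore

$$\kappa\ge(r+1)(g+1)-r|F|.$$

For $r\ge1$ this gives $|F|\ge N_*(x)$. For $r=0$, the vectors of $F$ must span $\mathbb R^{g+1}$, because (2) leaves $\delta$ free on a complement of their span. □

Only small perturbations were used, so (a) also holds on any open set of admissible masses and means.

### 4.1 RESOLVING SEVERAL SCALES WITH ONE CALL

After $g+1$ linearly independent masks, $g$ relative scales remain unknown. Attaining (3) requires each further call to find about $r$ of them.

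Record the intact mask first, and scale $x$ so that $xa_{\rm all}=(1,y_{\rm all})$. Call $u\in\mathbb R^{g+1}$ *resolved* if $\eta u=0$ for every $\eta\in\mathcal N_F$ with $\eta a_{\rm all}=0$. Resolved vectors form a subspace containing $a_{\rm all}$. On this subspace, $x$ can be computed from the records.

**Lemma 2 (One resolving call).** *Let $a^1,\dots,a^j$ be recorded masks whose images under $x$ are linearly independent, with span $M$. Let $a=u+\sum_k c_ka^k$ be a mask, where $u$ is resolved and every $c_k\ne0$. If $xu\notin M$, then recording $a$ resolves $a^1,\dots,a^j$.*

*Proof.* Take $\eta$ as in the definition, after $a$ is recorded. Then $\eta a^k=t_k\,xa^k$ for some scalars $t_k$, so $\eta a=\sum_kc_kt_k\,xa^k\in M$. Also $\eta a\in\mathbb R\,xa$, and $xa\notin M$. Thus $\eta a=0$, and every $t_k$ vanishes. □

Singleton records may all lie on one line, which makes the lemma useless for $j>1$. We instead resolve a few *anchor* sets first. Each new group is then deleted together with a random selection of anchors. This spreads the recorded lines, even when the groups are identical. With high probability the lines can then be packed into almost full bins, each handled by one application of Lemma 2.

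Suitable anchors must also be found cheaply, although a Value direction may occur in only one group. For (b), we refine a random partition and take anchors from the previous level. Each level wastes $O(1)$ calls in expectation. For (c), every mask used in the anchor search is reused as one of the $g+1$ independent masks. Appendix B gives both proofs.

## 5 THE COST OF DETERMINISTIC AND FIXED RECORDING

The randomization in Theorem 1 cannot be dropped.

**Theorem 3 (Deterministic count).** *Let $1\le r\le\min\{d_v,g-1\}$. Every deterministic mask protocol uses at least $2g+2-r$ records on some source of affine dimension $r$. One deterministic protocol uses at most this many on every such source, for all these $r$ simultaneously.*

A fixed family, as used by Anonymous (2026), must be larger still if it is to have no exceptional sources.

**Theorem 4 (Fixed families).** *At every Value width, a fixed family of masks or gates that determines all outputs of every source has at least $3g-6\lceil\log_2g\rceil$ records. If $g-1$ is a power of two, it has at least $3g-1$. An explicit family of $3g$ gates suffices, and some family of $O(g)$ masks suffices.*

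The lower bound already holds for sources with collinear means. Its proof turns a successful family into a nonsingular bilinear map, whose dimensions are restricted by topology. Appendix C proves both theorems.

### 5.1 FINITE RECORD ERRORS

The counts above concern exact records. Call a fixed mask family *uniformly stable* if there is a constant $L$ with the following property. For every $\epsilon$, two sources whose records differ by at most $\epsilon$ in Euclidean norm have all outputs within $L\epsilon$.

**Proposition 5 (Uniform stability).** *A fixed mask family is uniformly stable if and only if it contains every mask of size one, two or three. With a supplied background mean, the condition involves only sizes one and two. In either case, the outputs at $S$ differ by at most $5|S|^2\epsilon$.*

The bound involves no mass ratio or condition number. Appendix D gives the proof.

Table 1: Record counts for an unknown background mean and $2\le r<g$.

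| Recording method | Sources covered | Records |
|---|---|---|
| Fixed masks (Anonymous, 2026) | Generic | $g+1+\lceil g/d_v\rceil$ |
| Any method | Each source | At least $N_*=g+1+\lceil g/r\rceil$ |
| Randomized adaptive masks | Each source | $N_*+O(\log g)$ expected; $N_*$ with high probability if $g\gg d_v^3$ |
| Deterministic adaptive masks | Worst source of dimension $r$ | $2g+2-r$ |
| Fixed gates | All sources | Between $3g-O(\log g)$ and $3g$ |
| Fixed masks, uniformly stable | All sources | $g+\binom g2+\binom g3$ |

## 6 CONCLUSION AND FUTURE WORK

Exact group-retention recovery needs no genericity assumption. The affine dimension of the means sets its cost, and randomized masks come within $O(\log g)$ expected calls of that cost on every source. Deterministic and fixed recording raise the leading term to $2g$ and at least $3g$, respectively.

Three questions remain. We do not know whether masks can attain $N_*$ exactly with high probability without the condition $g\gg d_v^3$. The leading constant for fixed families is three with gates, but is open for masks. Finally, we have not bounded the noise amplification of the randomized protocols.

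## AI USE STATEMENT

An AI system developed the proofs and wrote this manuscript. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Section 3 defines the model, and Appendices A–D contain the remaining proofs.

## REFERENCES

Anonymous. Auditing KV-cache retention with saved attention outputs. Under review at ICLR 2027, 2026.

R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 20, 2006.

M. Bertolini and C. Turrini. Problems and related results in algebraic vision and multiview geometry. arXiv:2401.17412, 2024.

S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably learning attention with queries. arXiv:2601.16873, 2026.

D. Calver. Runtime-certified bounded-error quantized attention. arXiv:2605.20868, 2026.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

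D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.*, 120, 1984.

J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. *J. Res. Nat. Bur. Standards*, 69B, 1965.

M. Ginsburg. Some immersions of projective space in Euclidean space. *Topology*, 2, 1963.

R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*. Cambridge University Press, second edition, 2004.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.*, 318, 2013.

A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, 47, 1988.

L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14, 2001.

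Y. Wang and Z. Xu. Generalized phase retrieval: Measurement number, matrix recovery and beyond. *Appl. Comput. Harmon. Anal.*, 47, 2019. arXiv:1605.08034.

F. Wei, L. Liu, Z. Wang, and C. Wang. WitCert: Sound runtime risk observability and gating for KV-cache quantization. arXiv:2607.28699, 2026.

## APPENDIX CONTENTS

- A: Completion and intrinsic ambiguity
- B: Proof of the instance-optimal count
- C: Proofs for deterministic and fixed recording
- D: Proof of uniform stability

## A COMPLETION AND INTRINSIC AMBIGUITY

### A.1 COMPLETING A SET OF RECORDS

For a quadratic form $Q$ on $\mathbb R^{g+1}$, abbreviate $Q(a_S)$ to $Q(S)$. For distinct $i,j,k$ and $s=|S|\ge3$,

$$\begin{aligned}Q(\varnothing)&=Q(ijk)-Q(ij)-Q(ik)-Q(jk)+Q(i)+Q(j)+Q(k),\\ Q(S)&=\sum_{\{i,j\}\subseteq S}Q(ij)-(s-2)\sum_{i\in S}Q(i)+\binom{s-1}2Q(\varnothing).\end{aligned}\tag{A.1}$$

Both identities follow by checking constant, linear and quadratic monomials in $\mathbf 1_S$.

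Every consistent source lies in $\mathcal N_F$, and every small perturbation of $x$ within $\mathcal N_F$ is a consistent source. Hence $y_S$ is determined exactly when $\mathcal N_Fa_S=\{\delta a_S:\delta\in\mathcal N_F\}$ has dimension one. The $2\times2$ minors of $[xa,\delta a]$ are quadratic in $a$. By (A.1), all outputs are determined once those with $1\le|S|\le3$ are. *Completion* means calling undetermined masks of these sizes until none remains.

All our mask protocols end with completion. They also skip any planned call whose answer is determined, and compute that answer instead.

Call a record *independent* if its mask is outside the span of the earlier masks, and *dependent* otherwise. Let $\tau$ be the dimension of the space of restrictions of $\mathcal N_F$ to $\operatorname{span}F$. Then:

- An independent record raises $\tau$ by one.
- A dependent record at $a$ lowers $\tau$ by $\dim(\mathcal N_Fa)-1\ge1$.

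After the first record, $\tau\ge1$. Thus dependent records are always fewer than independent ones. At termination there are $g+1$ independent records and $\tau=\kappa$, so

$$|F|\le2g+2-\kappa\le2g+1.\tag{A.2}$$

Together with part (a), this proves the last two assertions of Theorem 1.

### A.2 QUADRATIC FORMS THAT VANISH ON ALL MASKS

Write $w_0,\dots,w_g$ for the coordinates of $\mathbb R^{g+1}$.

**Lemma A.1.** *Let $Z,\alpha,\beta,\gamma$ be linear forms, with all coefficients of $Z$ positive. If $Q=Z\alpha-\beta\gamma$ vanishes at every nonempty mask, then $Q$ is a multiple of*

$$w_i(w_0-w_i)\qquad\text{or}\qquad(w_i-w_j)(w_0-w_i-w_j).\tag{A.3}$$

*In particular, a linear space of such forms has dimension at most one.*

*Proof.* Subtract $\sum_{i\ge1}\lambda_iw_i(w_0-w_i)$ from $Q$ to cancel all terms $w_i^2$ with $i\ge1$. At $w_0=1$, the remainder is multilinear. It vanishes on the whole cube by (A.1), so it is zero.

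Let $I=\{i:\lambda_i\ne0\}$. Restriction to $w_0=0$ gives $|I|\le\operatorname{rank}Q\le4<g$. Hence $Z$ involves a coordinate outside $\{0\}\cup I$, and $\ker Z$ projects onto the coordinates in $\{0\}\cup I$. It follows that $\operatorname{rank}Q=\operatorname{rank}(Q|_{\ker Z})\le2$, so $|I|\le2$. If $I=\{i,j\}$, then

$$Q=-\lambda_i(w_i-w_0/2)^2-\lambda_j(w_j-w_0/2)^2+(\lambda_i+\lambda_j)w_0^2/4.$$

Rank at most two forces $\lambda_j=-\lambda_i$, which gives (A.3). Finally, a finite union of lines contains no plane. □

We can now compute $\kappa$. Let $Z$ be the first row of $x$. Take $\delta\in\mathcal N_{\rm all}$ with first row $\gamma$. For each linear functional $\varphi$ on $\mathbb R^{1+d_v}$, the form

$$Q_{\varphi,\delta}=Z\cdot(\varphi\delta)-(\varphi x)\cdot\gamma$$

vanishes at every mask. If $\gamma=tZ$, then $\delta a_S=t\,xa_S$ for all $S$, so $\delta=tx$. Otherwise, as $\varphi$ varies, the restrictions $-(\varphi x)\gamma|_{\ker Z}$ fill a space of dimension $r$. Lemma A.1 then forces $r\le1$. Thus $\kappa=1$ for $r\ge2$.

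For $r=1$, fix $\varphi$ with $\varphi x\notin\mathbb RZ$. The linear map $\delta\mapsto Q_{\varphi,\delta}$ has kernel $\mathbb Rx$ and rank at most one, so $\kappa\le2$. By unique factorization, equality requires $\varphi x$ to be proportional on $\ker Z$ to one of the finitely many factors in (A.3). Generic sources with $r=1$ therefore have $\kappa=1$.

For $r=0$, the space $\mathcal N_{\rm all}$ consists of all maps into the line $\operatorname{im}x$. Hence $\kappa=g+1$.

## B PROOF OF THE INSTANCE-OPTIMAL COUNT

By (A.2), it remains to treat $r\ge2$.

### B.1 RESOLVING A BATCH

A batch has the following ingredients.

- The *anchors* form a family $H$ of disjoint subsets of $[g]$ with resolved indicator vectors. Put $Y=\operatorname{span}\{x\mathbf 1_A:A\in H\}$.
- The *items* $E_1,\dots,E_m$ are disjoint nonempty sets that avoid the anchors. Item $k$ has a subfamily $H_k\subseteq H$, with corresponding span $Y_k$.
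- The *probe* for item $k$ is a recorded mask. It deletes $E_k$ and, independently with probability $1/2$ each, the anchors in $H_k$.
- The *seeds* are $n_0$ other recorded masks, fixed before these random choices. Each seed deletes all or none of each item.

**Lemma B.1.** *Let $\rho\ge1$ be an integer with $\dim(Y_k+\mathbb R\,xa_{-E_k})\ge\rho+1$ for every $k$. If $n_0>0$, assume $\dim Y\ge2$. For every integer $b\ge\max\{(m+n_0)/\rho,\,4n_0\}$, with probability at least $1-Ce^{-cb}$, at most $b$ further calls resolve all probes and seeds. These calls can be found from the records. Without seeds, an expected $m/\rho+O(1)$ calls suffice, and $\rho$ need not be known.*

The calls have the form (B.1) below. Each application will check that they retain at least one group.

*Proof.* Let $u_k$ be the image of probe $k$ under $x$. These vectors are independent random variables, and $Y_k+\mathbb Ru_k=Y_k+\mathbb R\,xa_{-E_k}$.

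*Spreading.* Fix a subspace $M$ of dimension $j<\rho$. If $u_k\in M$ is possible, then $\dim(M+Y_k)\ge\rho+1$. So some $\rho+1-j$ anchors of $H_k$ have linearly independent images modulo $M$. Given the other choices, at most one selection of these anchors puts $u_k$ in $M$. This is Odlyzko's argument, and it gives

$$\Pr(u_k\in M)\le2^{-i-1},\qquad i=\rho-j\ge1.$$

We claim that, with probability at least $1-Ce^{-cb}$, every subspace of dimension $1\le j<\rho$ spanned by probe images contains at most $3jb/4$ of them. By adjusting $C$, assume $b\ge12$.

Condition on $j$ specified images that are linearly independent. A violation needs at least $t=2jb/3$ other images in their span. Since $m\le b\rho\le jb(1+i)$, the expected number is at most $\theta_it$, where $\theta_i=\frac34(1+i)2^{-i}$. The Chernoff bound gives probability at most $(\theta_ie^{1-\theta_i})^t$. This is at most $e^{-c'ijb}$ for an absolute $c'>0$, because $\theta_i\le3/4$ and $\theta_i$ decays geometrically. There are at most $(eb(1+i))^j$ choices of the specified images. The total failure probability is thus at most

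$$\sum_{j=1}^{\rho-1}\big[eb(1+i)e^{-c'ib}\big]^j.$$

For $b$ above an absolute constant, each bracket is at most $e^{-c'b/2}\le1/2$. This proves the claim.

*Packing.* Choose $z\in Y$ outside every subspace that is spanned by recorded lines and does not contain $Y$. There are finitely many such subspaces. Call a set of probes and seeds *admissible* if their images, together with $z$, are linearly independent. Admissible sets form a matroid. Each seed is admissible by itself, since $\dim Y\ge2$.

Let $X$ be a nonempty set of probes whose images span $M$, with $\dim M=j$. If $Y\not\subseteq M$, the matroid rank of $X$ is $j$. Otherwise $j\ge\rho+1$ and the rank is $j-1$. In both cases it is at least $\min\{j,\rho\}$.

Create $b$ bins and put the seeds in distinct bins. Each bin carries this matroid on the probes, contracted by its seed if it has one. Contraction lowers ranks by at most one. The matroid partition theorem (Edmonds & Fulkerson, 1965) states that a set can be split into independent sets of given matroids if and only if every subset $X$ has size at most the sum of its ranks. Here that sum is at least

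$$b\min\{j,\rho\}-n_0\ge\begin{cases}m,&j\ge\rho,\\3jb/4,&j<\rho.\end{cases}$$

On the spreading event, this is at least $|X|$. So all probes and seeds fit into $b$ admissible bins, with at most one seed per bin.

*Resolving.* Consider a nonempty bin with probe set $J$. Let $D_0$ be the set deleted by its seed, or $\varnothing$ if it has none. Delete

$$D=\Big[\big(D_0\setminus\textstyle\bigcup H\big)\,\triangle\,\bigcup_{k\in J}E_k\Big]\cup A,\qquad A\in H\cup\{\varnothing\}.\tag{B.1}$$

Then $a_{-D}$ is a combination of the bin's masks with coefficients $\pm1$, plus a resolved vector $u-\mathbf 1_A$. Here $u$ does not depend on $A$. The span $M$ of the bin's lines omits $z$, so it omits the image of some anchor. If $xu\notin M$, take $A=\varnothing$. Otherwise take that anchor. Lemma 2 now resolves the bin.

Without seeds, use the least $b$ for which a packing exists. One always exists with $b=m$. Summing the tail bound over $b\ge m/\rho$ gives the expectation. □

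### B.2 RANK UNDER A RANDOM PARTITION

**Lemma B.2.** *Assign vectors spanning an $s$-dimensional space independently and uniformly to $h$ buckets. Let $k$ be the rank of the bucket sums. Then*

$$\mathbb E(s-k)\le\frac{s^2}h,\qquad\Pr(k\le j)\le\frac{(j+1)^2}h\ \ (j<s),\qquad\Pr(k\le j)\le\Big(\frac{4(j+1)}h\Big)^j\ \ (2j\le s).$$

*Proof.* Choose a basis among the vectors and condition on the buckets of all other vectors. In this basis, the sums form an $s\times h$ matrix. Each row is a fixed vector plus an independent uniform unit coordinate vector.

Say that a row *fails* if it lies in the span of the earlier rows. If that span has dimension $j$, at most $j+1$ choices fail, because unit coordinate vectors are affinely independent. Thus row $i$ fails with probability at most $i/h$. Summing over all rows gives the first bound. If $k\le j<s$, one of the first $j+1$ rows fails, which gives the second. If $k\le j\le s/2$, then $j$ of the first $2j$ rows fail while the rank is at most $j$. There are at most $4^j$ choices of these rows, which gives the third. □

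### B.3 LOGARITHMIC EXCESS AT EVERY WIDTH

We prove Theorem 1(b). Give each group an independent random bit string. Let $\Pi_t$ be the partition of $[g]$ into nonempty blocks according to the first $t$ bits. Before round $t$, every recorded mask is a union of blocks of $\Pi_t$, and every nonempty union is determined. The intact record establishes this for $t=0$.

Let $k_t$ be the rank of $\{x\mathbf 1_A:A\in\Pi_t\}$. If all block indicators are resolved and $k_t\ge2$, choose $k_t$ blocks $H$ with linearly independent images and perform two steps. In each batch, every item uses all the anchors of that batch.

1. For every block outside $H$ that splits in $\Pi_{t+1}$, take one of its two parts as an item. Resolve this batch with anchors $H$.
2. If $k_t\ge4$, divide $H$ into two nearly equal halves. Treat the splitting blocks of each half in the same way, using the other half as anchors.

In every case, end the round by applying completion with the blocks of $\Pi_{t+1}$ as groups. Every batch call retains the unused part of a splitting block, so it is a valid mask. After $T=\lceil3\log_2g\rceil$ rounds, apply completion to the original groups.

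There are $g+1$ independent records in total, so we count only dependent ones. Each probe is independent, since it is the first mask to separate the two parts of its block.

Let $s$ be the rank of $xe_1,\dots,xe_g$, so $s\in\{r,r+1\}$. Put $h=2^t$ and $\rho_t=r-s+k_t$. Let $Y$ be the span of the block images. The image of any mask $a$, together with $xe_1,\dots,xe_g$, spans $\operatorname{im}x$. Therefore

$$\dim(Y+\mathbb R\,xa)\ge r+1-(s-k_t)=\rho_t+1.\tag{B.2}$$

Call round $t$ *good* if $|\Pi_t|\ge5$ and $\rho_t\ge2$.

*Other rounds.* By Appendix A.1, any round has at most $|\Pi_{t+1}|\le2|\Pi_t|\le2h$ dependent records. This is at most eight if $|\Pi_t|\le4$. The event $\rho_t\le1$ means $k_t\le s-r+1$. This threshold is at most two and less than $s$, so Lemma B.2 bounds the probability by $9/h$. These cases contribute $O(1)$ per round in expectation.

*Good rounds.* By (B.2), the source obtained by merging each block has affine dimension at least two. It has at least five groups, so its $\kappa$ is one. Hence all block indicators are resolved, and the batch steps are performed.

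Let $m_t\le h$ blocks split. By (B.2) and Lemma B.1, step 1 uses an expected $m_t/\rho_t+O(1)$ dependent records, conditional on the partitions. In step 2, take $\rho$ to be the number of anchors minus one. Then $m/\rho\le3$, so the expected cost is $O(1)$, and nothing remains for completion. If $k_t\le3$, then $\tau=1$ after step 1 and at most three independent records remain in the round. Completion then adds at most three dependent records.

It remains to replace $\rho_t$ by $r$. In a good round, $k_t\ge2$ and

$$\frac1{\rho_t}-\frac1r=\sum_{j=k_t}^{s-1}\frac1{(j-s+r)(j-s+r+1)}\le\sum_{j=k_t}^{s-1}\frac2{j^2}.$$

The expected cost of the replacement is therefore at most

$$2h\sum_{j=2}^{s-1}\frac{\Pr(k_t\le j)}{j^2}.\tag{B.3}$$

The terms with $j>s/2$ sum to at most $4s^{-2}\,\mathbb E(s-k_t)\le4/h$. For $2\le j\le s/2$, Lemma B.2 gives $\Pr(k_t\le j)\le\min\{1,(6j/h)^2\}$. These terms sum to at most $\sum_j\min\{j^{-2},36h^{-2}\}\le37/h$. Thus (B.3) is $O(1)$.

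Each round consequently uses at most $\mathbb Em_t/r+O(1)$ dependent records in expectation, and $\sum_tm_t\le g-1$. The partition $\Pi_T$ consists of singletons except with probability $g^22^{-T}\le1/g$. So the final completion adds at most one dependent record in expectation. The total is at most $g+1+g/r+O(\log g)$. □

### B.4 ATTAINING THE COUNT EXACTLY

We prove Theorem 1(c). Assume $d_v^3\le c_0g$ for a small absolute constant $c_0$. Otherwise the probability bound is vacuous for large $C$, and the protocol just applies completion. Put $h=\lceil\sqrt{gd_v}\rceil$. If any step below cannot be performed, the protocol moves directly to completion.

Let $\bar x$ denote $x$ modulo the line $\mathbb R\,xa_{\rm all}$. The vectors $\bar xe_1,\dots,\bar xe_g$ have rank $r$. Deleting $D$ reveals $\bar x\mathbf 1_D$ up to a nonzero factor, so ranks of such vectors are observable.

**Step 1: locate the directions.** Choose a uniform group $i_0$. Assign the other groups independently and uniformly to $h$ blocks. Require every block size to lie in $[g/(2h),2g/h]$. By the Chernoff bound, this fails with probability at most $2he^{-cg/h}$.

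Record the intact mask, the deletion of each block, and the deletion of $i_0$. If the background mean is supplied, use the empty mask in place of the last one.

The group $i_0$ avoids a fixed basis among the $\bar xe_i$ except with probability $r/g$. Given this, Lemma B.2 shows that the block sums have rank $r$ except with probability $r^2/h$. The protocol takes the observed rank as its value of $r$. It selects $r$ blocks with linearly independent sums.

**Step 2: resolve anchors.** Now choose a uniform *pivot* in every block. Record the single deletion of every non-pivot group in the selected blocks. These blocks contain $r$ groups whose images under $\bar x$ form a basis, and we may fix them before choosing pivots. Except with probability $2rh/g$, none is a pivot.

The protocol thus finds a set $H_0$ of $r$ singly deleted groups with linearly independent $\bar xe_i$. The vectors $xa_{\rm all}$ and $xa_{-\{i\}}$, $i\in H_0$, are linearly independent, and

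$$a_{-H_0}=\sum_{i\in H_0}a_{-\{i\}}-(r-1)a_{\rm all}.$$

Since $r\ge2$, Lemma 2 shows that calling $a_{-H_0}$ resolves these $r$ masks. Use the groups of $H_0$ as anchors. Their images span a hyperplane $Y_0$ of $\operatorname{im}x$, and $xa_{\rm all}\notin Y_0$.

**Step 3: probe the other groups.** Go through the non-pivot groups of the unselected blocks in a fixed order. Probe each as a singleton item, using all current anchors. While the anchor set is $H_0$, *set aside* any probe whose line lies in $Y_0$. For group $k$, this condition is $xa_{-\{k\}}\in Y_0$, which does not depend on the random anchor selection.

Suppose the lines set aside come to span $Y_0$. By a fixed rule, select $r$ of them that form a basis, and let $J$ be their groups. Then $a_{-J}$ is the sum of these probes and a resolved vector $u$ with

$$xu\equiv-(r-1)\,xa_{\rm all}\not\equiv0\pmod{Y_0}.$$

Call $a_{-J}$. By Lemma 2, it resolves these probes, and hence $e_k$ for $k\in J$. For such $k$ we have $xe_k\equiv xa_{\rm all}\pmod{Y_0}$. Add the first group of $J$ to the anchors. Their images now span $\operatorname{im}x$, and no further probe is set aside.

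Until that point, each probe set aside enlarges the span of those lines with probability at least $1/2$, because some anchor image lies outside that span. The expected number set aside is at most $2r$. It exceeds $h$ with probability at most $2r/h$.

**Step 4: resolve everything else.** Let $n_1\in\{1,2\}$ be the number of resolving calls so far. The other masks are the intact mask and one mask per group, where a block deletion is assigned to its pivot. These $g+1$ masks span $\mathbb R^{g+1}$. Indeed, together with $a_{\rm all}$, the single deletions and probes successively generate $e_i$ for all non-pivot groups in the blocks. Block deletions then generate the pivots. The mask assigned to $i_0$ generates $e_{i_0}$, and $e_0$ follows.

The resolving calls have handled $n_1r$ of the $g$ non-intact masks. Among the rest, keep the probes that were not set aside, and declare all others seeds. On the events above,

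$$n_0\le(h+1)+2rg/h+h\le5h.$$

Condition on Steps 1 and 2 and on the random choices in the probes set aside. This fixes the seeds and the anchor family of every remaining probe. The choices in those probes are still independent and uniform. Each satisfies the hypothesis of Lemma B.1 with $\rho=r$: either its line is outside $Y_0$, or its anchor images span $\operatorname{im}x$.

Take $b=\lceil g/r\rceil-n_1$. Then $br\ge g-n_1r=m+n_0$. For small $c_0$, also $b\ge g/d_v-2\ge20h\ge4n_0$. Except with probability $Ce^{-cb}$, Lemma B.1 resolves all remaining masks with at most $b$ calls. Each call (B.1) retains a pivot or $i_0$, unless its seed is the supplied empty mask. In that case it retains an anchor.

All outputs are now determined from at most $g+1+n_1+b=N_*(x)$ records. Part (a) gives equality. The failure probability is at most

$$2he^{-cg/h}+\frac rg+\frac{r^2}h+\frac{2rh}g+\frac{2r}h+Ce^{-cb}=O\Big(\sqrt{d_v^3/g}\Big),$$

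using $r\le d_v$ and $g/h\ge g^{1/3}/2$. □

### B.5 RANDOM GATES

We prove Theorem 1(d). Choose a basis $f_0=e_0,f_1,\dots,f_g$ such that $xf_0,\dots,xf_r$ are linearly independent and the other basis vectors lie in $\ker x$. Impose (2) at $f_0,\dots,f_r$ and at their sum. This forces $\delta=tx$ on their span for some $t$. Put $\eta=\delta-tx$.

Split the kernel basis into $\lceil(g-r)/r\rceil$ blocks of size at most $r$. For a block $v_1,\dots,v_j$, impose (2) at each $f_i+v_i$ and at $f_0+\sum_iv_i$. Then $\eta v_i\in\mathbb R\,xf_i$ and $\sum_i\eta v_i\in\mathbb R\,xf_0$. Hence every $\eta v_i=0$. We have found $g+1+\lceil g/r\rceil$ vectors whose solution space is $\mathbb Rx$.

For a vector $a$, the equations $\delta a\wedge xa=0$ are linear in $\delta$ and homogeneous quadratic in $a$. The example shows that some minor certifying a one-dimensional solution space is a nonzero polynomial in the list of vectors. It is homogeneous in each vector separately, so it remains nonzero when their zeroth coordinates are set to one. It is therefore almost surely nonzero at independent uniform gates. For a supplied background mean, hold the first vector at $f_0=e_0$ throughout. □

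## C PROOFS FOR DETERMINISTIC AND FIXED RECORDING

### C.1 THE DETERMINISTIC COUNT

We prove Theorem 3. For $r=1$, use (A.2), and apply Theorem 1(a) to a source with $\kappa=1$. Now let $r\ge2$.

For the upper bound, record the intact mask and all single deletions. Their lines reveal $r$, and $\tau=g+1$. Select $r$ deletions whose lines, together with the intact line, are linearly independent. Their joint deletion $a$ is a nonempty mask because $r<g$. It satisfies $\dim(\mathcal N_Fa)=r+1$, so calling it lowers $\tau$ by $r$. Completion takes at most $g-r$ more calls, for a total of $2g+2-r$. With a supplied background mean, use the empty mask, the singletons and a union instead.

For the lower bound, answer zero until the recorded masks span a space $U$ of dimension $g+1-r$. This must occur, since on a source with zero means the protocol eventually spans $\mathbb R^{g+1}$. Let $\beta_1,\dots,\beta_r$ be a basis of the linear forms vanishing on $U$. Put $Z=\sum_iw_i$ and

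$$x=(Z,\beta_1,\dots,\beta_r,0,\dots,0).$$

This source agrees with all answers so far. It has affine dimension $r$, because $Z$ does not vanish on $U$.

The current $\mathcal N_F$ contains the $(g+1)$-dimensional space of maps $(\gamma,0,\dots,0)$. That space meets $\mathcal N_{\rm all}=\mathbb Rx$ only at zero. A later record at $a$ imposes at most the single equation $\gamma(a)=0$ on it. So at least $g+1$ more records are needed, after at least $g+1-r$ earlier ones. □

### C.2 THE LOWER BOUND FOR FIXED FAMILIES

A bilinear map is *nonsingular* if it vanishes only when one of its arguments does. We use three published facts. Let $\operatorname{wt}(m)$ count the ones in the binary expansion of $m$.

1. A nonsingular map $\mathbb R^p\times\mathbb R^q\to\mathbb R^n$ forces $\binom nj$ to be even for $n-q<j<p$. This is the Stiefel–Hopf condition; see Wang & Xu (2019, Theorem 1.1).
2. A nonsingular map $\mathbb R^p\times\mathbb R^p\to\mathbb R^n$ with $n>p$ yields an immersion of $\mathbb{RP}^{p-1}$ in $\mathbb R^{n-1}$ (Ginsburg, 1963).
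3. For $m\ge1$, the space $\mathbb{RP}^{2(m+\operatorname{wt}(m)-1)}$ does not immerse in $\mathbb R^{4m-2\operatorname{wt}(m)}$ (Davis, 1984).

Let a fixed family $F$ determine all outputs of every source. Put $Z=\sum_iw_i$ and use only the first Value coordinate. For linear forms $\alpha,\beta,\gamma$ and small $\varepsilon\ne0$, both $(Z,\beta)$ and $(Z+\varepsilon\gamma,\beta+\varepsilon\alpha)$ are sources. Their outputs agree exactly where $Q=Z\alpha-\beta\gamma$ vanishes. Hence any such $Q$ that vanishes on $F$ vanishes at every mask.

Taking $\beta=0$ shows that $\mathcal Z=\{(Z\alpha)|_F\}\subseteq\mathbb R^F$ has dimension $g+1$. Put $n=|F|-g-1$. Multiplication defines a bilinear map

$$(\beta,\gamma)\longmapsto(\beta\gamma)|_F+\mathcal Z\ \in\ \mathbb R^F/\mathcal Z\cong\mathbb R^n$$

on the $g$-dimensional space of linear forms modulo $Z$.

Suppose it vanishes at two nonzero classes. Then some $Q=Z\alpha-\beta\gamma$ vanishes on $F$ and is nonzero on $\ker Z$. By Lemma A.1 and unique factorization on $\ker Z$, the class of $\beta$ is proportional to a factor in (A.3). Restrict $\beta$ to a hyperplane containing none of these finitely many nonzero classes. We obtain a nonsingular map

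$$\mathbb R^{g-1}\times\mathbb R^g\to\mathbb R^n.$$

In particular, $n\ge g$.

If $g-1=2^k$, then $\binom{2^{k+1}-1}{2^k-1}$ is odd. Fact 1 excludes target dimension $2^{k+1}-1$, and hence every smaller one. So $n\ge2g-2$ and $|F|\ge3g-1$.

In general, put $\ell=\lceil\log_2g\rceil$ and $m=\lfloor g/2\rfloor-\ell$. If $m<1$, the claim follows from $n\ge g$. Otherwise $\operatorname{wt}(m)\le\ell$, so $2(m+\operatorname{wt}(m)-1)\le g-2$. Facts 2 and 3 give

$$n-1>4m-2\operatorname{wt}(m)\ge2g-2-6\ell.$$

Therefore $|F|=n+g+1\ge3g-6\ell$. □

### C.3 FIXED CONSTRUCTIONS

Choose distinct $t_1,\dots,t_{2g-1}\in(0,1)$. Put $a^\circ=a_{\rm all}$ and $u_k=-(0,t_k,\dots,t_k^g)$. For a supplied background mean, take $a^\circ=e_0$ and reverse the sign of $u_k$. Any $g$ of the $u_k$, together with $a^\circ$, form a basis. Record the $3g$ gates

$$a^\circ,\qquad a^\circ+u_k\ \ (k\le2g-1),\qquad a^\circ+u_k/2\ \ (k\le g).$$

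Suppose two sources share these records. In one Value coordinate, write their outputs as $\psi/Z$ and $\psi'/Z'$. The form $Q=Z\psi'-\psi Z'$ vanishes at every recorded gate. Subtract multiples of $Z$ from $\psi$ and $Z'$ to write $Q=Z\alpha-\beta\gamma$ with $\beta(a^\circ)=\gamma(a^\circ)=0$. Then $\alpha(a^\circ)=0$ as well.

For $k\le g$, the quadratic $t\mapsto Q(a^\circ+tu_k)$ has three roots. Its linear coefficient $Z(a^\circ)\alpha(u_k)$ is therefore zero, so $\alpha=0$. Now $\beta(u_k)\gamma(u_k)=0$ for all $2g-1$ indices. One factor vanishes at $g$ of the $u_k$ and at $a^\circ$, so it is zero. Thus $Q=0$, and all outputs agree.

For masks, consider the sets $\{S\ne\varnothing:Q(S)\ne0\}$ as the $p=4(g+1)$ coefficients of $Z,Z',\psi,\psi'$ vary. Any $n$ quadratic polynomials in $p$ variables have at most $\binom{2n+p}p$ zero patterns (Rónyai et al., 2001). Hence these sets have VC dimension $O(g)$.

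A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. So each nonempty set above contains at least an eighth of the nonempty masks. The $\varepsilon$-net theorem (Haussler & Welzl, 1987) gives, in VC dimension $D$, a collection of $O(D)$ points meeting every set of density at least $1/8$. The resulting $O(g)$ masks distinguish any two sources with different outputs. This completes Theorem 4. □

## D PROOF OF UNIFORM STABILITY

For two sources with normalizers $Z_T,Z'_T$, put $Q(T)=Z_TZ'_T(y_T-y'_T)$. This is a vector-valued quadratic form evaluated at $a_T$. Masses are positive, so every recorded $T\subseteq S$ satisfies $\|Q(T)\|_2\le\epsilon Z_SZ'_S$.

Assume the stated masks are recorded. Only $s=|S|\ge3$ needs proof. We have $\|Q(\varnothing)\|_2\le7\epsilon Z_SZ'_S$, either from the supplied record or from the first identity in (A.1) on a triple inside $S$. The second identity gives

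$$\|y_S-y'_S\|_2\le\Big[\binom s2+s(s-2)+7\binom{s-1}2\Big]\epsilon\le5s^2\epsilon.$$

Conversely, suppose a required mask $S$ of size $s$ is missing. For $s=1,2,3$, respectively, let $P(t)$ be $t$, $t(t-1)$ or $(t-1)(t-2)$. Since $1+t$ and $1+2t$ are coprime, there are scalars $b_0,b_1,b'_0,b'_1$ with

$$\frac{b_0+b_1t}{1+t}-\frac{b'_0+b'_1t}{1+2t}=\frac{P(t)}{(1+t)(1+2t)}.$$

Construct two sources along one Value coordinate, each with background mass one. The first has background mean $b_0$, and each group of $S$ has mass $1$ and mean $b_1$. The second has background mean $b'_0$, and each group of $S$ has mass $2$ and mean $b'_1/2$. In both, all other groups have mass $\Lambda$ and mean zero.

The outputs agree on every nonempty proper subset of $S$, and also on $\varnothing$ when $s\le2$. On masks not contained in $S$, both outputs are $O(1/\Lambda)$. At $S$, they differ by a nonzero amount independent of $\Lambda$. Letting $\Lambda\to\infty$ rules out every stability constant. □
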